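# A Lighter Touch: Square-Root Loss Weighting in Many-Class Last Layer Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two Gaussian classes, Stromberg, Thrampoulidis and Sankar showed that equalizing the class errors in last layer retraining takes a minority weight larger than the ratio $R$ of the priors. We ask whether this heavy weight remains the right choice when there are many classes, and show that it does not. For weighted square loss, we find the error exponent of every class as the number of classes grows, at any rate up to the order of the dimension. For equally strong classes with any frequency profile, we then find the weighting that needs the least signal to drive the worst-class error to zero. Its ratio between the rarest and the most frequent class has the form of the two-class weight, with $R$ replaced by $\sqrt R$. When the dimension is small compared with the total sample size, a related weighting attains the best balanced accuracy of any learner, while the ratio of priors can have vanishing accuracy on every class.

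## 1 Introduction

Last layer retraining (LLR) corrects a pretrained network by refitting its final linear layer [2]. If the retraining set is imbalanced, each class is usually given a weight in the loss. Population arguments call for weights inversely proportional to class frequency. Practitioners working with hundreds or thousands of classes often find this too aggressive and use the inverse square root instead [3, 4].

High-dimensional theory appears to point the other way. Stromberg, Thrampoulidis and Sankar [1] study weighted empirical risk minimization (wERM) with square loss on two Gaussian classes, with $n$ samples in dimension $d=\delta n$. Let $\pi_+<\pi_-$ be the priors and $R=\pi_-/\pi_+$. For $\delta<2\pi_+$, they show that the two errors agree at the minority weight

$$
\tilde\rho=R+(R-1)\frac{\delta}{2\pi_+-\delta}. \tag{1}
$$

This exceeds the ratio of priors. It minimizes the worst-class error (WCE) if each class error is monotone in the weight. *Is the need for such a heavy weight a feature of LLR, or of having only two classes?*

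With many classes, the correct score must beat the largest of many noisy scores. Upweighting rare classes amplifies their noise along with their signal. Once their scores are the noisiest, more weight no longer helps them, because they are mostly confused with one another. It does harm all the other classes. We make this mechanism exact, with the following contributions.

- We find the error exponent and a sharp signal threshold for every class under every fixed weighting (Theorem 1). The number of classes $K$ may grow at any rate up to $O(d)$, so classes may have boundedly many samples.
- We give the unique weighting that keeps all class thresholds closest to an information-theoretic limit. It equalizes the *norms* of the class heads, and it attains the limit when $d/n\to0$ (Theorems 2 and 3).
- For equally strong classes and $\delta>0$, we minimize the WCE threshold over all weightings (Theorem 4). For every frequency profile, the optimal ratio between the extreme weights is
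$$
\rho^\circ=\sqrt R+(\sqrt R-1)\frac{\delta}{\delta^\circ-\delta}, \tag{2}
$$
below an explicit barrier $\delta^\circ$. Beyond the barrier, no finite weighting is optimal.
- We show that square-root weighting beats both the $K$-class form of (1) and downsampling on every class (Corollary 1). With two class sizes, raising the weight above $\rho^\circ$ hurts even the rare classes (Theorem 5).

### 1.1 Related Work

**Loss Weighting in High Dimensions.** The closest works are [1] and Thrampoulidis, Oymak and Soltanolkotabi [6]. The latter derive the asymptotics of weighted least squares for a fixed number of classes. We let that number grow and optimize the weights. Takahashi [7] compares weighting with resampling for two classes by the replica method. Holstege et al. [8] choose group weights through a bias–variance trade-off. Our conversion (4) between weights and effective priors has the form of the leverage correction of Niu et al. [9].

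**Long-Tailed Recognition.** Square-root resampling was used by Mahajan et al. [3], and Cui et al. [4] propose another damped weighting. Kang et al. [5] observed that equalizing the norms of the class heads improves accuracy. Square roots also arise for margins and temperatures on separable data [11, 12]. Mor and Carmon [10] analyze margin and logit adjustments for overparameterized Gaussian mixtures. These results concern interventions other than the loss weights of an underparameterized model.

**Many Classes.** The comparison of a true score with the maximum of many noise terms underlies the analysis of multiclass interpolation in [13, 14]. It goes back to orthogonal signaling, whose reliability function [15] is the equal-variance case of our exponent. Our converse uses the standard likelihood-ratio argument from channel coding [16].

## 2 Problem Setup

### 2.1 Data and Metrics

Class $k\in[K]$ has $n_k\ge1$ independent samples from $\mathcal N(\mu_k,I_d)$, and $n=\sum_k n_k$. Given weights $w_k>0$, wERM with square loss solves

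$$
\min_{(\theta_k,b_k)_{k\le K}}\ \sum_{i=1}^n w_{y_i}\sum_{k=1}^K\big(\mathbb 1_{y_i=k}-x_i^\top\theta_k-b_k\big)^2 .
$$

It predicts the class with the largest score $x^\top\hat\theta_k+\hat b_k$. The fit is affine equivariant, so any common covariance reduces to this model.

Let $\mathcal R_k$ be the test error on class $k$, conditional on the training set. The WCE is $\max_k\mathcal R_k$, and the balanced accuracy is $K^{-1}\sum_k(1-\mathcal R_k)$. The strength, noise level and signal-to-noise ratio (SNR) of class $k$ are

$$
s_k=\|\mu_k\|,\qquad \sigma_k^2=s_k^2+\frac d{n_k},\qquad \lambda_k=\frac{s_k^2}{\sigma_k\sqrt{2\log K}} .
$$

Write $\bar\sigma$ for the average of the $\sigma_k$. We assume the following throughout.

**(A1) Growth.** $K\to\infty$, $K=O(d)$, and $d/n\to\delta\in[0,1)$.

**(A2) Nearly orthogonal means.** The Gram matrix of the unit vectors $\mu_k/s_k$ has bounded operator norm, and its off-diagonal entries tend to zero uniformly. This covers orthogonal means, the regular simplex and, with high probability, independent random directions.

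**(A3) Limiting profile.** Class $k$ has a type $\tau_k$ in a compact metric space. The empirical law of the types converges weakly to a law $\nu$ of full support. There are continuous positive functions $p,\sigma,\lambda,w$ such that, uniformly in $k$,

$$
\big(Kn_k/n,\ \sigma_k/\bar\sigma,\ \lambda_k,\ w_k\big)=(p,\sigma,\lambda,w)(\tau_k)+o(1).
$$

Two types give step imbalance. Types in $[0,1]$ with $p(\tau)\propto R^\tau$ give the usual exponential long tail.

We write $\langle f\rangle=\int f\,d\nu$, so that $\langle p\rangle=1$, and set

$$
R=p_{\max}/p_{\min},\qquad U=\sqrt{p/p_{\min}}\in[1,\sqrt R].
$$

Bounded SNR forces $s_k^2=O(\sqrt{K\log K})$. When $\delta>0$ we have $d/n_k\asymp K$, and therefore $\sigma\propto p^{-1/2}$.

### 2.2 Effective Priors

Given $w$, define

$$
q=\frac{p\,g\,w}{1+\delta g w},\qquad \Delta(q)=\delta\langle q^2/p\rangle, \tag{3}
$$

where $g>0$ is the unique constant for which $\langle q\rangle=1$. We call $q$ the *effective prior*.

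By a *prior* we mean a continuous positive function with mean one. A prior is *admissible* if $\delta q<p$ everywhere, which implies $\Delta(q)<1$. Weightings up to scale correspond one-to-one to admissible priors, through

$$
w\propto\frac1{p/q-\delta}. \tag{4}
$$

The uniform effective prior $q\equiv1$ corresponds to

$$
\tilde w_k\propto\frac{1}{n_k-d/K},
$$

which exists for $\delta<p_{\min}$. For $K=2$ the ratio of these weights is exactly (1), so $\tilde w$ is the $K$-class form of the weighting in [1].

## 3 Asymptotic Analysis of Many-Class Last Layer Methods

### 3.1 Weighted ERM

For $m>0$ and $L\ge1$, define

$$
I(m,L)=\min_{y\ge1}\big\{(m-Ly)_+^2+y^2-1\big\}=
\begin{cases}
0,& m\le L,\\
(m-L)^2,& L\le m\le L+1/L,\\
\dfrac{m^2}{1+L^2}-1,& m\ge L+1/L.
\end{cases}
$$

Where it is positive, $I$ strictly increases in $m$ and strictly decreases in $L$. For a weighting $w$ with effective prior $q$, write $\Delta=\Delta(q)$ and $q_k=q(\tau_k)$, and define the following functions of the type:

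$$
m=\lambda\sqrt{1-\Delta},\qquad L=\frac{\max(q\sigma)}{q\sigma},\qquad \Gamma_w=\frac L{\sqrt{1-\Delta}}. \tag{5}
$$

**Theorem 1 (Weighted ERM Solution).** *With probability tending to one, the following hold uniformly in $j,k$.*

*(a) The fitted heads satisfy*

$$
K(\mu_j^\top\hat\theta_k+\hat b_k)=q_ks_k^2\big(\mathbb 1_{j=k}+o(1)\big),\qquad
K^2\,\hat\theta_j^\top\hat\theta_k=\frac{q_k^2\sigma_k^2}{1-\Delta}\big(\mathbb 1_{j=k}+o(1)\big).
$$

*(b) The class errors satisfy*

$$
\mathcal R_k=K^{-I(m(\tau_k),\,L(\tau_k))+o(1)} .
$$

*Moreover, for each $\eta>0$, $\mathcal R_k\to1$ uniformly over the classes with $\lambda_k\le\Gamma_w(\tau_k)-\eta$.*

The proof is in Appendices A.2 and A.3. Thus $\Gamma_w$ is a sharp threshold: a class is learned if its SNR is above $\Gamma_w$ and lost if it is below.

By part (a), $L$ is the ratio of the largest head norm to the norm of the class's own head. The factor $1-\Delta$ is a variance inflation shared by all classes, and it also appears in [1]. We always have $\Gamma_w\ge1$. The value $1$ turns out to be a limit for every method.

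**Theorem 2 (Limit for All Learners).** *Draw the means independently as $\mu_k\sim\mathcal N(0,s_k^2I_d/d)$. For every learning algorithm and every $\eta\in(0,1)$,*

$$
\frac1K\sum_{k:\ \lambda_k\le1-\eta}\mathbb E[1-\mathcal R_k]\longrightarrow0 .
$$

*In particular, the expected balanced accuracy is at most $\nu(\lambda\ge1)+o(1)$.*

The proof is in Appendix A.4. With high probability these random means satisfy (A2) and $\|\mu_k\|=(1+o(1))s_k$ uniformly, so Theorem 1 applies to them too.

To optimize (5), we must trade $L$ against $\Delta$. The next lemma bounds how much can be gained in $\Delta$ by changing the prior.

**Lemma 1 (Change of Prior).** *Let $q^\circ$ be admissible and put $h=\delta q^\circ/p$. Let $q'$ be a prior with $\langle q'h\rangle\ge\Delta(q^\circ)$; for example, $q'=q^\circ$. If a prior $q$ satisfies $q\le\ell q'$ for a constant $\ell$, then*

$$
1-\Delta(q)\le(2\ell-1)\big(1-\Delta(q^\circ)\big)-\delta\big\langle(q-q^\circ)^2/p\big\rangle .
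$$

*Proof.* Expanding the square gives

$$
1-\Delta(q)=2\langle q(1-h)\rangle-\big(1-\Delta(q^\circ)\big)-\delta\big\langle(q-q^\circ)^2/p\big\rangle .
$$

Admissibility means $h<1$. Hence $\langle q(1-h)\rangle\le\ell\langle q'(1-h)\rangle\le\ell(1-\Delta(q^\circ))$. ∎

We use the lemma together with the inequality $2\ell-1<\ell^2$ for $\ell>1$. The first application allows classes of different strengths.

**Theorem 3 (Equal Norm Solution).** *Assume $\delta<\delta^*:=\sqrt{p_{\min}}\,\langle\sqrt p\rangle$, and let*

$$
w_k^*\propto\Big(n_k\sigma_k\sum_{j=1}^K\sigma_j^{-1}-d\Big)^{-1}. \tag{6}
$$

*Under $w^*$, all heads have asymptotically equal norms, and every class has the threshold*

$$
\Gamma^*=\Big(1-\frac{\delta}{\langle\sqrt p\rangle^2}\Big)^{-1/2}.
$$

*Every weighting not proportional to $w^*$ has $\max\Gamma_w>\Gamma^*$.*

*If $\delta=0$ and $\nu(\lambda=1)=0$, the balanced accuracy of $w^*$ tends to $\nu(\lambda>1)$. It thus attains the bound of Theorem 2.*

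*Proof.* By (4), the effective prior of $w^*$ is $q^*=\sigma^{-1}/\langle\sigma^{-1}\rangle$. For $\delta=0$ it is admissible. For $\delta>0$ it equals $\sqrt p/\langle\sqrt p\rangle$, which is admissible exactly when $\delta<\delta^*$. In both cases $L\equiv1$ and $\Delta(q^*)=\delta/\langle\sqrt p\rangle^2$.

For any other effective prior $q$, let $\ell=\max(q\sigma)/\min(q\sigma)>1$. Both priors have mean one, so $\min(q/q^*)\le1$, and hence $q\le\ell q^*$. Lemma 1 gives

$$
\max\Gamma_w=\frac{\ell}{\sqrt{1-\Delta(q)}}\ge\frac{\ell}{\sqrt{2\ell-1}}\,\Gamma^*>\Gamma^* .
$$

The last claim follows from Theorem 1(b), since $\Gamma^*=1$ when $\delta=0$. ∎

Asymptotically, (6) simplifies to

$$
w^*\propto\frac1{\sqrt p\,\langle\sqrt p\rangle-\delta}\quad(\delta>0),
\qquad
w_k^*\propto\frac1{\sqrt{n_k\,(n_ks_k^2+d)}}\quad(\delta=0).
$$

For a common strength $s$, the second formula is inverse frequency when $n_k\gg d/s^2$. It is inverse square-root frequency when $n_k\ll d/s^2$.

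So $d/n\to0$ does not by itself justify the ratio of priors. At $\delta=0$, that choice gives $q\equiv1$, and for equal strengths $\lambda/\Gamma_w\equiv\min\lambda$. If the rarest type has SNR below one, then *every* class has error tending to one. Under $w^*$, every type with SNR above one is still learned.

We now turn to the objective of [1], the WCE for equally strong classes. Let $\delta>0$ and $s_k\equiv s$. Then $\lambda=\lambda_0U$, where $\lambda_0$ is the SNR of the rarest type. By (5), the critical value of $\lambda_0$ for type $\tau$ is

$$
\frac{\max(q/U)}{q(\tau)\sqrt{1-\Delta(q)}}. \tag{7}
$$

Only $\tilde w$ makes (7) the same for all classes, which parallels the equal-error property of (1). Define

$$
\Lambda(w)=\frac{\max(q/U)}{(\min q)\sqrt{1-\Delta(q)}} .
$$

The WCE tends to zero if $\lambda_0>\Lambda(w)$, and to one if $\lambda_0<\Lambda(w)$.

**Theorem 4 (Optimal Weighting for WCE).** *Let $\delta>0$, $s_k\equiv s$ and $R>1$. Let $\beta\in(R^{-1/2},1)$ be the unique solution of*

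$$
\langle(\beta U-1)_+\rangle=\langle(U^{-2}-\beta)_+\rangle ,
$$

*and put $v=\operatorname{median}\{1,\beta U^2,U\}$ and $\delta^\circ=p_{\min}\langle v\rangle$.*

*(a) If $\delta<\delta^\circ$, the unique minimizer of $\Lambda$, up to scale, is*

$$
w^\circ=\frac1{\delta^\circ\operatorname{median}\{U,\ 1/\beta,\ U^2\}-\delta},
\qquad\text{with}\qquad
\Lambda(w^\circ)=\Big(1-\frac{\beta\delta}{\delta^\circ}\Big)^{-1/2}.
$$

*The weight of the rarest type divided by that of the most frequent type is the value $\rho^\circ$ in (2).*

*(b) If $\delta\ge\delta^\circ$, no finite weighting minimizes $\Lambda$.*

The proof is in Appendix A.5. Apart from the offset $\delta$, the optimal weights are inverse frequency on the far tail, constant in the middle, and inverse square-root frequency on the frequent classes. The barrier $\delta^\circ$ plays the role of $2\pi_+$ in (1). It is strictly larger than $p_{\min}$, where $\tilde w$ diverges.

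### 3.2 Downsampled ERM

Downsampling reduces every class to the size of the smallest and then fits without weights.

**Corollary 1 (Comparison of Methods).** *Let $R>1$ and $0<\delta<p_{\min}$, with arbitrary class strengths. The thresholds on $\lambda$ for $w^*$, for $\tilde w$ and for downsampling are, in that order,*

$$
\frac1{\sqrt{1-\delta/\langle\sqrt p\rangle^2}}
\ <\ \frac U{\sqrt{1-\delta\langle1/p\rangle}}
\ <\ \frac U{\sqrt{1-\delta/p_{\min}}}.
$$

*These inequalities hold for every class. Each class's error exponent is nonincreasing along the same list.*

*Proof.* For $\tilde w$ we have $q\equiv1$, $L=U$ and $\Delta=\delta\langle1/p\rangle$. For downsampling, apply Theorem 1 with constant class sizes, aspect ratio $\delta/p_{\min}$ and SNR $\lambda/U$. Since $p$ is not constant, Jensen's inequality gives $\langle\sqrt p\rangle^{-2}<\langle1/p\rangle<1/p_{\min}$. The claim about exponents follows from the monotonicity of $I$ and from $I(m,U)\ge I(m/U,1)$. ∎

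The advantage of weighting over downsampling found in [1] therefore persists. However, $\tilde w$ is itself dominated on every class.

## 4 Application to Step Imbalance

The closest many-class version of the setting in [1] has two class sizes. A fraction $\phi\in(0,1)$ of the classes are rare and receive weight $\rho$. The others are $R>1$ times larger and receive weight $1$. All classes have the same strength, and $\delta>0$.

Here $v=U$, so Theorems 3 and 4 select the same weight $\rho^\circ$, with

$$
\delta^\circ=\delta^*=\frac{\phi+(1-\phi)\sqrt R}{\phi+(1-\phi)R}.
$$

Under a mild condition, this weight remains optimal at every signal level above the threshold.

**Theorem 5 (Optimality of $\rho^\circ$).** *Assume $0<\delta<\delta^\circ$.*

*(a) On $\rho\ge\rho^\circ$, increasing $\rho$ strictly raises the threshold of every class and strictly lowers every positive error exponent.*

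*(b) Suppose $\phi\le(1-\phi)\sqrt R$, as holds whenever at most half of the classes are rare. For every $\lambda_0>\Gamma^*$, the weight $\rho^\circ$ is the unique maximizer of the limit of $-\log(\mathrm{WCE})/\log K$.*

*Proof.* Use subscripts $+$ and $-$ for the rare and frequent types. By (4),

$$
\rho=\frac{p_-/q_--\delta}{p_+/q_+-\delta},\qquad \phi q_++(1-\phi)q_-=1 .
$$

Thus $q_+$ increases with $\rho$. Also, $\Delta$ is strictly convex in $q_+$ and is minimized at $q=p$, that is, at $\rho=1$.

For $\rho\ge\rho^\circ>1$ we have $L_+=1$, while $L_-$ and $\Delta$ strictly increase with $\rho$. This proves (a).

For (b), let $q^\circ$ be the effective prior of $\rho^\circ$, and let $m^\circ=\lambda_0/\Gamma^*>1$. The worst-class exponent at $\rho^\circ$ is $I(m^\circ,1)$. By (a), it remains to consider $\rho<\rho^\circ$, where $L:=L_+>1$.

The ratio $q/q^\circ$ is $L$ times larger on the frequent type than on the rare type. The hypothesis on $\phi$ says that $x:=\phi q_+^\circ\le1/2$. Hence

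$$
\max\frac q{q^\circ}=\frac L{x+(1-x)L}\le\frac{2L}{1+L}\le\frac{1+L}2 .
$$

Lemma 1 with $\ell=(1+L)/2$ gives $m_+\le\sqrt L\,m^\circ$.

The minimizer in the definition of $I(m^\circ,1)$ is $y=\max\{1,m^\circ/2\}$, and it satisfies $y<m^\circ<(\sqrt L+1)y$. Therefore $(\sqrt L\,m^\circ-Ly)_+<m^\circ-y$. Using this $y$ in the definition of $I(m_+,L)$ gives $I(m_+,L)<I(m^\circ,1)$. ∎

Part (a) shows that the monotonicity hypothesis used in [1] fails with many classes. Theorem 1(a) also gives a tuning rule that needs no value of $\delta$: increase $\rho$ until the rare and frequent heads have equal norms.

As an example, take $R=100$ and $\phi=1/2$. As $\delta$ runs from $0$ to $p_{\min}$, the weight ratio of $\tilde w$ runs from $100$ to infinity. Over the same range, $\rho^\circ$ runs from $10$ to $12$. The table gives the limiting critical values of $\lambda_0$ at $\delta=0.8\,p_{\min}$, computed from (7) and Corollary 1.

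| Method | $\rho$ | Rare classes | Frequent classes |
|---|---|---|---|
| No weighting | 1 | 10.08 | 0.10 |
| Optimal weight $\rho^\circ$ | 11.5 | **1.01** | 0.10 |
| Ratio of priors | 100 | 1.10 | 0.53 |
| $K$-class form of (1) | 496 | 1.30 | 1.30 |
| Downsampling | – | 2.24 | 2.24 |

At $\lambda_0=1.05$, the WCE tends to zero under $\rho^\circ$ and to one under each of the other four methods.

## 5 Limitations and Broader Impacts

**Limitations.** We treat square loss, Gaussian classes with a common covariance, and bounded ratios of class sizes and of weights. The assumption of nearly orthogonal means excludes a rare class that closely resembles a frequent one.

Our results are asymptotic, and we report no experiments. They live on the scale of $\log K$, so convergence may be slow. At moderate $K$, the term $s_k^2$ in $\sigma_k^2$ may also matter; formula (6) keeps it.

For $\delta>0$, optimality is among loss weightings. Dividing each unweighted score by the norm of its head, as in [5], gives the smaller threshold $(1-\delta)^{-1/2}$, by the proof of Theorem 1(b).

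**Broader impacts.** Large weights are usually intended to protect rare classes. In our model, weights beyond $\rho^\circ$ make all classes worse off, including the rare ones. Per-class errors should therefore be reported alongside any measure of parity.

## 6 Conclusion

With two classes, LLR equalizes errors at a weight above the ratio of priors. With many classes, the optimal weight has the same algebraic form but starts from the square root of that ratio. The change occurs because errors are governed by the noisiest competing scores, which ties the choice of weights to the norms of the heads. This derives square-root weighting and norm balancing from a single model.

## A Proofs

### A.1 Technical Tools

We use the following standard facts. See [18] for (T1)–(T3) and [17] for (T4).

**(T1) Singular values.** Let $Z$ be an $N\times d$ standard Gaussian matrix. With probability at least $1-2e^{-ct^2}$, its norm is at most $\sqrt N+\sqrt d+t$. If $N\ge d$, its least singular value is at least $\sqrt N-\sqrt d-t$ with the same probability.

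**(T2) Quadratic forms.** Let $B$ be a fixed symmetric matrix of bounded norm. The Hanson–Wright inequality and a net of the unit sphere give

$$
\|ZBZ^\top-(\operatorname{tr}B)I_N\|\lesssim\sqrt{d(N+t)}+N+t
$$

with probability at least $1-2e^{-t}$. For a uniform unit vector $u\in\mathbb R^d$, concentration on the sphere gives $|u^\top Bu-d^{-1}\operatorname{tr}B|\lesssim\sqrt{t/d}$ with the same probability.

**(T3) Slepian's inequality.** Suppose $M$ jointly Gaussian standard normal variables have pairwise correlations at most $\epsilon\in[0,1]$. Their maximum stochastically dominates $\sqrt\epsilon\,\zeta_0+\sqrt{1-\epsilon}\max_{1\le k\le M}\zeta_k$, where the $\zeta_k$ are independent standard normals.

**(T4) Marchenko–Pastur law.** Let $Z$ be $n\times d$ with $d/n\to\delta>0$. Let $W$ be deterministic and diagonal, with the empirical law of its entries converging to $H$. The spectral law of $Z^\top WZ/n$ converges almost surely to a law whose Stieltjes transform satisfies

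$$
\frac1{\mathsf g(z)}=-z+\int\frac{\omega}{1+\delta\omega\,\mathsf g(z)}\,dH(\omega).
$$

### A.2 Proof of Theorem 1(a)

Put $N=n/K\ge1$ and $a=\bar\sigma\sqrt{\log K}$. By (A3), we have $n_k\asymp N$, $s_k^2\asymp a$ and $\bar\sigma^2\asymp a+d/N$. These relations imply

$$
\sqrt{\log K}\lesssim\bar\sigma\lesssim\sqrt K,\qquad
\log K+\sqrt{\frac{d\log K}{N}}\lesssim a\lesssim\min\big\{\bar\sigma^2,\sqrt{K\log K}\big\}. \tag{8}
$$

Write $x_i=\mu_{y_i}+z_i$. A tilde on a vector appends a coordinate equal to $1$. Let $\tilde X$ and $\tilde Z$ have rows $\tilde x_i$ and $\tilde z_i$, and let $W=\operatorname{diag}(w_{y_i})$.

We leave out two classes at a time. For a pair $S$ of classes, the subscripts $S$ and $-S$ select the samples inside and outside these classes. Define

$$
G=\big(\tilde X_{-S}^\top W_{-S}\tilde X_{-S}/n\big)^{-1},
$$

and let $B$ be its upper-left $d\times d$ block. Every concentration bound below is used with failure probability $O(K^{-10})$ or $e^{-cn}$. Since $K\le n$, the bounds hold for all pairs simultaneously.

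**Step 1: the inverse Gram matrix.** Set $g_1=g$ and $g_2=g^2/(1-\Delta)$. We claim that $\|G\|=O(1)$ and that, for $r=1,2$ and $j,k\in S$,

$$
d^{-1}\operatorname{tr}B^r=g_r+o(1),\qquad \mu_j^\top B^r\mu_k=g_r\,\mu_j^\top\mu_k+o(a). \tag{9}
$$

Let $n'=(1-o(1))n$ be the number of remaining samples, and let $\bar z$ be the mean of their noise vectors. Then

$$
\|Z_{-S}\theta+b\mathbf 1\|^2=\|(Z_{-S}-\mathbf 1\bar z^\top)\theta\|^2+n'(\bar z^\top\theta+b)^2 .
$$

The centered matrix has the singular values of an $(n'-1)\times d$ Gaussian matrix, and $\|\bar z\|=O(1)$. By (T1) and $\delta<1$, all singular values of $\tilde Z_{-S}$ are of order $\sqrt n$.

By (A2) and (8), $\|\tilde X-\tilde Z\|^2\lesssim Na=o(n)$. Hence $\|G\|=O(1)$ and $\|B-B_0\|=o(1)$, where $B_0$ is defined like $B$ with $\tilde Z$ in place of $\tilde X$.

Suppose $\delta=0$. The matrix $B_0^{-1}$ is a weighted, centered Gaussian sample covariance with $d=o(n)$. It equals $\langle pw\rangle I+o(1)$ in norm, with exponentially high probability. Since $g=1/\langle pw\rangle$ and $\Delta=0$, (9) follows.

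Suppose $\delta>0$. Then $B_0^{-1}$ differs from $A=Z^\top WZ/n$ by a matrix of rank $O(N)=o(d)$. Both matrices have bounded inverses, so

$$
d^{-1}\operatorname{tr}B_0^r=d^{-1}\operatorname{tr}A^{-r}+o(1).
$$

The spectrum of $A$ is bounded away from zero. By (T4), these traces converge to $\mathsf g(0)$ and $\mathsf g'(0)$, where

$$
\frac1{\mathsf g(z)}=-z+\Big\langle\frac{pw}{1+\delta w\,\mathsf g(z)}\Big\rangle .
$$

Setting $z=0$ gives $\mathsf g(0)=g$ by (3). Differentiating gives $\mathsf g'(0)(1-\Delta)=g^2$. This proves the first part of (9). The law of $B_0$ is invariant under orthogonal conjugation, so (T2) and polarization give the second part.

**Step 2: restoring the two classes.** Fix $k\in S$, and let $\mathbf 1_k$ indicate class $k$ among the samples of $S$. The targets for head $k$ vanish outside $S$. The normal equations and the Woodbury identity therefore give

$$
\begin{pmatrix}\hat\theta_k\\ \hat b_k\end{pmatrix}
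=\frac1nG\tilde X_S^\top\Big(W_S^{-1}+\frac1n\tilde X_SG\tilde X_S^\top\Big)^{-1}\mathbf 1_k . \tag{10}
$$

We have $\tilde X_S=[Z_S,0]+\sum_{l\in S}\mathbf 1_l\tilde\mu_l^\top$, with $Z_S$ independent of $G$. Put $\kappa=n^{-1}\operatorname{tr}B=\delta g+o(1)$. The matrix $n^{-1}\tilde X_SG\tilde X_S^\top-\kappa I$ has three parts.

- By (T2), the noise part has norm $O\big((\sqrt{dN\log K}+N\log K)/n\big)$.
- The mean part has norm $O(Na/n)$.
- The vector $[Z_S,0]G\tilde\mu_l$ has independent Gaussian entries of variance $O(a)$, conditional on $G$. So the cross part has norm $O(N\sqrt{a\log K}/n)$.

By (8), each part is $O(a/K)$. Also, $\|\tilde X_S\|=O(\sqrt N\,\bar\sigma)$ by (T1). Let $\bar x_k=\mu_k+\bar z_k$ be the sample mean of class $k$. Replacing the inverse in (10) by $(W_S^{-1}+\kappa I)^{-1}$ yields

$$
K\begin{pmatrix}\hat\theta_k\\ \hat b_k\end{pmatrix}
=c_k\,G\begin{pmatrix}\bar x_k\\ 1\end{pmatrix}+e_k,
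\qquad \|e_k\|=O\Big(\frac{\bar\sigma a}K\Big), \tag{11}
$$

where

$$
c_k=\frac{Kn_k/n}{w_k^{-1}+\kappa}=\frac{q_k}g+o(1).
$$

**Step 3: inner products.** The vectors $\bar z_l\sim\mathcal N(0,I/n_l)$, $l\in S$, are independent of each other and of $G$. For $j,k\in S$, possibly equal,

$$
\big|\tilde\mu_j^\top G\,(\bar z_k,0)\big|+\big|\mu_j^\top B^2\bar z_k\big|=O\big(\sqrt{a\log K/N}\big)=o(a).
$$

The last step uses $\log K/(Na)\lesssim\sqrt{\log K/(dN)}\to0$, which follows from (8). The Hanson–Wright inequality gives

$$
\bar z_j^\top B^2\bar z_k=\mathbb 1_{j=k}\frac{\operatorname{tr}B^2}{n_k}+O\Big(\frac{\sqrt{d\log K}}N\Big),
$$

and this error is $o(d/N)=o(\bar\sigma^2)$.

Take the inner product of (11) with $\tilde\mu_j$. The remainder contributes $O(a\cdot\bar\sigma\sqrt a/K)$, which is $o(a)$ by (8). Moreover, $\tilde\mu_j^\top G\tilde\mu_k=\mu_j^\top B\mu_k+O(\sqrt a)$. With (9), we obtain

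$$
K(\mu_j^\top\hat\theta_k+\hat b_k)=q_k\,\mu_j^\top\mu_k+o(a).
$$

The first $d$ coordinates of (11) read $K\hat\theta_k=c_kB\bar x_k+o(\bar\sigma)$ in norm. Hence

$$
K^2\,\hat\theta_j^\top\hat\theta_k=\frac{q_jq_k}{1-\Delta}\Big(\mu_j^\top\mu_k+\mathbb 1_{j=k}\frac d{n_k}\Big)+o(\bar\sigma^2).
$$

By (A2), $\mu_j^\top\mu_k=o(a)$ for $j\ne k$. This proves part (a). ∎

### A.3 Proof of Theorem 1(b)

Condition on a training set for which (a) holds. Fix a class $j$, and abbreviate $m=m(\tau_j)$, $L=L(\tau_j)$ and $I=I(m,L)$. These range over compact sets, and all estimates below are uniform in $j$.

For a test point $\mu_j+z$, define

$$
\xi_k=\frac{\hat\theta_k^\top z}{\|\hat\theta_k\|\sqrt{2\log K}},\qquad r_k=\frac{\|\hat\theta_k\|}{\|\hat\theta_j\|}\le L+o(1).
$$

The $\xi_k$ are centered and jointly Gaussian, with variance $1/(2\log K)$ and pairwise correlations $o(1)$. After division by $\|\hat\theta_j\|\sqrt{2\log K}$, the scores are

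$$
F_j=m+\xi_j+o(1),\qquad F_k=r_k\xi_k+o(1)\quad(k\ne j).
$$

**Upper bound on the error.** An error requires either $F_j\le L$, or $F_k\ge\max\{L,F_j\}$ for some $k\ne j$. The first event has probability at most $K^{-(m-L)_+^2+o(1)}\le K^{-I+o(1)}$.

For a given $k$, the second event forces

$$
\xi_k\ge1-o(1),\qquad -\xi_j\ge m-(L+o(1))\xi_k-o(1).
$$

By the definition of $I$, this implies $\xi_j^2+\xi_k^2\ge1+I-o(1)$. The two variables have correlation $o(1)$, and $\mathbb P(\chi_2^2\ge t)=e^{-t/2}$. So the event has probability at most $K^{-1-I+o(1)}$. A union bound over $k$ gives $\mathcal R_j\le K^{-I+o(1)}$.

**Lower bound on the error.** Fix $\epsilon\in(0,1)$ and let $\mathcal K=\{k\ne j:r_k\ge L-\epsilon\}$. Since $q\sigma$ is continuous and $\nu$ has full support, $|\mathcal K|\ge c_\epsilon K$.

Write $\xi_k=\xi_k'+o(1)\xi_j$, where the family $(\xi_k')$ is independent of $\xi_j$. The $\xi_k'$ have variances $(1+o(1))/(2\log K)$ and pairwise correlations $o(1)$. By (T3) and the Gaussian tail formula,

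$$
\mathbb P\Big(\max_{k\in\mathcal K}\xi_k'\ge y\Big)\ge
\begin{cases}
1-o(1),& y<1,\\
K^{1-y^2-o(1)},& y\ge1.
\end{cases} \tag{12}
$$

Let $y\ge1$ attain the minimum in $I$, and put $x=(m-Ly)_++2\epsilon y$. Suppose that $\xi_j\in[-x-1,-x]$ and $\max_{\mathcal K}\xi_k'\ge y$. Then $F_j\le(L-2\epsilon)y+o(1)$, while some $F_k\ge(L-\epsilon)y-o(1)$. So an error occurs.

These two events are independent, which gives $\mathcal R_j\ge K^{-x^2+1-y^2-o(1)}$. Letting $\epsilon\downarrow0$ matches the upper bound.

Finally, suppose $\lambda_j\le\Gamma_w(\tau_j)-\eta$. Then $m\le L-2\epsilon$ for a fixed $\epsilon>0$ and all large $K$. We have $F_j=m+o_P(1)$, whereas (12) gives $\max_{k\ne j}F_k\ge L-\epsilon-o_P(1)$. Hence $\mathcal R_j\to1$. ∎

### A.4 Proof of Theorem 2

Given the training set, a test point from class $k$ has the posterior predictive law

$$
P_k=\mathcal N\big(\hat\mu_k,(1+\epsilon_k)I\big),\qquad \hat\mu_k=\frac{s_k^2}{\sigma_k^2}\,\bar x_k .
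$$

Here $\epsilon_k$ is deterministic, and $0\le\epsilon_k\le s_k^2/d\lesssim\sqrt{\log K/d}$ by (8) and $K=O(d)$. Marginally, $\bar x_k\sim\mathcal N(0,\sigma_k^2I/d)$. So with probability tending to one, uniformly in $k$,

$$
\|\hat\mu_k\|^2=(2\lambda_k^2+o(1))\log K .
$$

Condition on such a training set.

Round $\epsilon_k$ up to a multiple $\epsilon_k'$ of $d^{-1/2}$, and let $P_k^0=\mathcal N(0,(1+\epsilon_k')I)$. There are only $O(\sqrt{\log K})$ distinct laws $P_k^0$.

Since $d(\epsilon_k'-\epsilon_k)^2\le1$, the Gaussian log-likelihood ratio $\log(dP_k/dP_k^0)$ has, under $P_k$, mean at most $\|\hat\mu_k\|^2/2+O(1)$ and variance $O(1+\|\hat\mu_k\|^2)$. If $\lambda_k\le1-\eta$, Chebyshev's inequality shows that it exceeds $(1-\eta)\log K$ with probability $o(1)$. Any decision rule $\hat y$ therefore satisfies

$$
P_k(\hat y=k)\le o(1)+K^{1-\eta}P_k^0(\hat y=k).
$$

The events $\{\hat y=k\}$ are disjoint, so $\sum_kP_k^0(\hat y=k)=O(\sqrt{\log K})$. Summing over the classes with $\lambda_k\le1-\eta$ gives $o(K)$. Averaging over the training set proves the first claim. The second follows by letting $\eta\downarrow0$. ∎

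### A.5 Proof of Theorem 4

**The candidate.** Consider the continuous function

$$
\psi(\beta)=\langle(\beta U-1)_+\rangle-\langle(U^{-2}-\beta)_+\rangle .
$$

Because $\nu$ has full support, $\psi$ is strictly increasing on $[R^{-1/2},1]$, negative at the left endpoint, and positive at the right endpoint. So the root $\beta$ exists and is unique.

We have $1\le v\le U$. On the rarest type, $v=1$. On the most frequent type, $v=\sqrt R$, because $\beta>R^{-1/2}$.

The function $v/U^2-\beta$ is positive only where $v=1$, and negative only where $v=U$. Hence every function $v'$ with $1\le v'\le U$ satisfies

$$
\big\langle v'(v/U^2-\beta)\big\rangle\ge\big\langle v(v/U^2-\beta)\big\rangle=-\psi(\beta)=0. \tag{13}
$$

Put $q^\circ=v/\langle v\rangle$ and $h=\delta q^\circ/p=(\delta/\delta^\circ)\,v/U^2$. The maximum of $h$ is $\delta/\delta^\circ$, so $q^\circ$ is admissible exactly when $\delta<\delta^\circ$. Equation (13) gives

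$$
\Delta(q^\circ)=\frac{\beta\delta}{\delta^\circ},\qquad
\langle q'h\rangle\ge\Delta(q^\circ)\quad\text{whenever } q'=\frac{v'}{\langle v'\rangle},\ \ 1\le v'\le U. \tag{14}
$$

For an admissible prior $q$, write $u=q/\min q$ and $\ell=\max(u/U)$. Evaluating at the rarest type shows that $\ell\ge1$. The corresponding weighting has

$$
\Lambda=\frac{\ell}{\sqrt{1-\Delta(q)}} .
$$

**Part (a).** The prior $q^\circ$ has $\ell=1$. Its weighting, given by (4), is $w^\circ$. Together with (14), this gives the stated value of $\Lambda(w^\circ)$. The ratio of its extreme weights is

$$
\frac{\delta^\circ\sqrt R-\delta}{\delta^\circ-\delta}=\rho^\circ .
$$

For any admissible $q$, let $v'=\min\{u,U\}$ and $q'=v'/\langle v'\rangle$. Then $1\le v'\le U$ and $v'\le u\le\ell v'$, so $q\le\ell q'$. By (14), Lemma 1 applies and gives

$$
1-\Delta(q)\le\ell^2\big(1-\Delta(q^\circ)\big)-\delta\big\langle(q-q^\circ)^2/p\big\rangle .
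$$

Thus $\Lambda(w)\ge\Lambda(w^\circ)$, with equality only if $q=q^\circ$.

**Part (b).** We show that every admissible $q$ can be strictly improved.

Suppose $\ell>1$. Take $\ell'\in(1,\ell)$, and let $q'$ be the prior proportional to $\min\{u,\ell'U\}$. It is admissible when $\ell'$ is close to $\ell$. Its value of $\Lambda$ is $\ell'/\sqrt{1-\Delta(q')}$, and $q\le(\ell/\ell')q'$. Lemma 1, with $q'$ as the reference prior, gives

$$
1-\Delta(q)<(\ell/\ell')^2\big(1-\Delta(q')\big).
$$

So $q'$ has smaller $\Lambda$.

Suppose $\ell=1$. Then $1\le u\le U$. Also $q\ne q^\circ$, since $q^\circ$ is not admissible. By (14),

$$
\Delta(q)=2\langle qh\rangle-\Delta(q^\circ)+\delta\big\langle(q-q^\circ)^2/p\big\rangle>\Delta(q^\circ).
$$

The priors with $\max(q/U)\le\min q$ form a convex set that contains $q$ and $q^\circ$. A small step from $q$ toward $q^\circ$ therefore keeps $\ell=1$ and preserves admissibility. It strictly lowers the convex function $\Delta$, and hence lowers $\Lambda$. ∎
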